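# Extended states and spectral densities of weighted Laplacians on scale-free networks of large mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted Laplacian of a scale-free network with degree exponent $\lambda>2$ and weight exponent $\beta>2-\lambda$, $\beta\neq1$. The mean degree tends to infinity after the thermodynamic limit. We prove that the fraction of absolutely continuous states tends to one, and we determine the spectral density up to a vanishing error in total variation. For weights built from expected degrees, with $\beta\ne0$, the replica formula of Kim and Kahng is exact in this sense. For the ordinary Laplacian, and for weights built from actual degrees, it must be multiplied by a non-constant periodic function, which we compute. We also obtain the distribution of eigenvector weight over nodes of different degrees.

**Diffusion and synchronization on a network are governed by the modes of its Laplacian. When the degrees are large and widely spread, the eigenvalues follow the diagonal entries, and each mode sits on nodes of nearly equal degree. This suggests that the modes are localized and that the links hardly matter.**

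**We show that, if the network is made infinite first, the links matter at every large mean degree. A typical node keeps a number of order one of neighbors in resonance with it. These resonances make almost all modes extended, and they can split the power-law tail of the spectrum into a comb of peaks.**

## I. Introduction

Kim and Kahng [1] applied the replica method to the weighted Laplacian $W$ of the static model [2]. With weight exponent $\beta\ne1$ and mean degree $p\to\infty$, they found a pure power law, which is the distribution of the diagonal entries of $W$. Their calculation resolves the spectrum on the scale of its total width. It leaves open the density on finer scales, the weight of the delta peaks present at finite $p$, and the nature of the states.

The concentration of Laplacian eigenvectors on nodes of similar degree was observed in [3,4]. Da Silva, Tapias, Sollich and Metz [5] took $p\to\infty$ in the cavity equations before removing the imaginary part of the rescaled eigenvalue. For constant couplings and gamma-distributed degrees they found localized states.

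Rigorous results on extended states of Galton–Watson trees [6,7] concern trees close to a regular one. For the adjacency operator of any supercritical tree of finite mean offspring, the averaged spectral measure has an absolutely continuous part [8], but this does not imply extended states [9]. Our problem is closest to the Anderson model on a tree whose disorder is proportional to its connectivity. Delocalization in that regime was predicted in [10], and Lorentzian line shapes were derived in [11]. The proofs of delocalization [12,13] use a regular tree and independent potentials with a density. For a Laplacian, the potential is the branching number itself. It is integer valued, and for $\lambda\le3$ the mean branching number is infinite.

In this paper we take the dense graph limit on the real axis, after the thermodynamic limit, for $\beta\ne1$ and $\beta>2-\lambda$. We prove that all but a vanishing fraction of the states are extended, and we find the spectral density in total variation. For the ordinary Laplacian, in terms of the eigenvalue $\mu$ and the scaled eigenvalue $E>1$ of [1], the result is

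$$
\rho(E)\simeq(\lambda-1)E^{-\lambda}\Big[1+2e^{-2\pi^2\kappa}\cos2\pi(\mu+s)+\cdots\Big],\qquad \kappa=(\lambda-2)E^{2-\lambda}. \tag{1}
$$

The shift $s$ and all the Fourier coefficients are explicit and independent of $p$. The proofs apply to a general class of broad degree distributions.

Section II introduces a non-linear functional equation and states the main theorems in terms of its solution. Section III solves the existence and uniqueness problem for this equation, and Section IV derives it from the network. Section V evaluates the results for the different weights and in the tail. Section VI is a summary.

## II. General Formalism

Let $f$ be a bounded probability density of mean one, supported in $[x_0,\infty)$ with $x_0>0$. We assume that $f$ is positive and $C^2$ on an open set $U$ with $\int_Uf=1$. The $N$ nodes carry numbers $x_i>0$ of mean one whose empirical distribution tends to $f$. Pairs of nodes are linked independently with probability $1-\exp(-px_ix_j/N)$. The static model has

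$$
f(x)=(\lambda-1)x_0^{\lambda-1}x^{-\lambda},\qquad x>x_0=\frac{\lambda-2}{\lambda-1}.
$$

With adjacency matrix $A$ and degrees $d_i$, the weighted Laplacian is

$$
W_{ij}=\frac{d_i\delta_{ij}-A_{ij}}{\sqrt{q_iq_j}}. \tag{2}
$$

We treat two choices of weights.

* The *continuous case* is $q_i=x_i^\beta$ with $\beta\neq0$. These are the weights of [1].
* The *lattice case* is $q_i=(\max(d_i,1)/p)^\beta$. These are the weights of [14], and $\beta=0$ gives the ordinary Laplacian.

In both we have removed a factor $p^\beta$, which only sets the unit of the eigenvalues. Throughout we assume

$$
\beta\ne1,\qquad \int y^{1-\beta}f(y)\,dy<\infty. \tag{3}
$$

For the static model the second condition reads $\beta>2-\lambda$.

As $N\to\infty$, the marked graph converges locally to a random tree [15]. Its root $o$ has a mark $y_o$ with density $f$, and every other node has a mark $y$ with density $f^*(y)=yf(y)$. A node with mark $y$ has a Poisson$(py)$ number of children. Below, $(y,d,q)$ refers to a non-root node, so $d-1$ is Poisson$(py)$.

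A locally finite symmetric matrix on a unimodular random network is almost surely essentially self-adjoint, and spectral measures then converge under local convergence [16]. Thus, if $\sigma_i$ is the spectral measure of $W$ at a uniformly chosen node $i$, then $(d_i,q_i,\sigma_i)$ converges in law to $(d_o,q_o,\sigma_o)$. The spectral density in the thermodynamic limit is the measure $\rho=\mathbb E\sigma_o$. The fraction of extended states is $\mathbb E\sigma_o^{\rm ac}(\mathbb R)$, where the absolutely continuous part is taken before averaging.

Let $q\Gamma(z)$ be the diagonal resolvent entry, at a non-root node, of $W$ restricted to that node and its descendants. For $z$ in the upper half-plane $\mathbb H$, the Schur complement formula gives

$$
\Gamma=\frac1{d-zq-S_{d-1}},\qquad
\int\frac{\sigma_o(dt)}{t-z}=\frac{q_o}{d_o-zq_o-S_{d_o}}. \tag{4}
$$

Here $S_n(z)$ is a sum of $n$ independent copies of $\Gamma(z)$, independent of the mark and degree of the node.

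We now describe the limit of (4). Put $a=|1-\beta|$ and $t_m=2\pi m/a$. For $\kappa>0$, put $\gamma=\pi\kappa/a$. Define a measure $\Lambda$, with $K(u)={\rm PV}\!\int\Lambda(dv)/(v-u)$ for $u\in\mathbb H$, by

$$
\begin{aligned}
&\Lambda=(\kappa/a)\,dv, && K(u)=i\gamma &&\text{(continuous case)},\\
&\Lambda=\kappa\sum_{n\in\mathbb Z}\delta_{an}, && K(u)=i\gamma\Big(1+2\sum_{m\ge1}e^{it_mu}\Big)&&\text{(lattice case)}.
\end{aligned} \tag{5}
$$

In both cases $|K(u)|\le C(1+1/\operatorname{Im}u)$, and $K(u)\to i\gamma$ uniformly as $\operatorname{Im}u\to\infty$.

For $\zeta\in\overline{\mathbb H}$, the functional equation for the law of a random variable $\Sigma\in\overline{\mathbb H}$ is

$$
\Sigma\overset{d}{=}\sum_jg_j,\qquad g_j=\frac1{v_j-\zeta-\Sigma_j}. \tag{6}
$$

The $v_j$ form a Poisson process of intensity $\Lambda$, the $\Sigma_j$ are independent copies of $\Sigma$, and the denominators are required to be almost surely non-zero. The sum is taken over the window $|v_j-\operatorname{Re}(\zeta+\Sigma_j)|\le M$, with $M\to\infty$. Poisson fixed-point equations of a related kind occur for heavy-tailed matrices [17].

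Let $\Pi$ be the intensity measure of the points $g_j$. For $\xi\in\mathbb R^2\simeq\mathbb C$ and $R>0$, put

$$
h_R(g)=\frac{g}{1-iRg},\qquad \psi_R(g)=e^{i\xi\cdot g}-1-i\xi\cdot h_R(g).
$$

The exponential formula for Poisson sums shows that the sum in (6) converges, and that for every $R$ its characteristic exponent is

$$
\int\psi_R\,d\Pi+i\xi\cdot\mathbb EK(\zeta+\Sigma+iR). \tag{7}
$$

If $\Sigma$ and $1/\operatorname{Im}(\zeta+\Sigma)$ are square integrable, the window may be replaced by $|v_j|\le M$. With either window the sum then converges in $L^2$ to $\mathbb EK(\zeta+\Sigma)$ plus the compensated Poisson integral of the $g_j$.

We write $Y=\operatorname{Im}\Sigma$, and call a solution *extended* if $Y>0$ almost surely.

**Theorem 1.** *For every $\kappa>0$ and real $\zeta$, equation (6) has exactly one extended solution in law, denoted $\Sigma_\kappa(\zeta)$. Its law is continuous in $(\kappa,\zeta)$ and $a$-periodic in $\zeta$. The function*

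$$
F_\kappa(\zeta)=\gamma^{-1}\,\mathbb E\operatorname{Im}\Sigma_\kappa(\zeta)
$$

*is positive and jointly continuous, has mean one over a period, and is at most $C_a(1+1/\kappa)$.*

We parametrize the eigenvalue $\mu$ by $x\in U$, and set

$$
\begin{gathered}
\mu=px^{1-\beta},\qquad k=\lfloor px\rfloor,\qquad\theta=(1-\beta)px,\\
\kappa(x)=x^2f(x),\qquad s(x)=x\,{\rm PV}\!\!\int\frac{f^*(y)\,dy}{y-x^{1-\beta}y^\beta}.
\end{gathered} \tag{8}
$$

The nodes that resonate at $\mu$ have degree close to $k$.

**Theorem 2.** *Under the above assumptions on $f$ and $\beta$, the following hold in both cases as $p\to\infty$.*

*(a) On each compact subset of $U$, the Lévy–Prokhorov distance between the laws of $S_k(\mu+i0)$ and $s(x)+\Sigma_{\kappa(x)}(\theta+s(x))$ tends to zero in Lebesgue measure, as a function of $x$.*

*(b) The fraction of extended states tends to one: $\varepsilon_p:=1-\mathbb E\sigma_o^{\rm ac}(\mathbb R)\to0$.*

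*(c) The total variation norm of $\rho-\rho^\star$ tends to zero, where*

$$
\rho^\star(d\mu)=f(x)\,F_{\kappa(x)}\big((1-\beta)px+s(x)\big)\,|dx|,\qquad x\in U. \tag{9}
$$

*(d) In the finite graph, choose an eigenpair $(\mu,\mathbf u)$ uniformly from an orthonormal eigenbasis, and then a node $i$ with probability $|\mathbf u(i)|^2$. Put $x=(\mu/p)^{1/(1-\beta)}$ and $V=d_i-\mu q_i$. As $N\to\infty$ and then $p\to\infty$, the pair $(x,V)$ converges in law to $f(x)\ell_x(V)\,dx\,dV$, where*

$$
\ell_x(V)=\frac1\pi\,\mathbb E\operatorname{Im}\frac1{V-s(x)-\Sigma_{\kappa(x)}(s(x)-V)}. \tag{10}
$$

*Moreover, $\limsup_{N\to\infty}\mathbb P(|\mathbf u(i)|^2\ge\delta)\le\varepsilon_p$ for every $p$ and every $\delta>0$.*

For the ordinary Laplacian, (d) says that a typical eigenvector lives on nodes whose degree is within $O(1)$ of its eigenvalue, and that it spreads over an unbounded number of them.

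## III. Functional equation

We begin with bounds that hold for all solutions, including real ones.

**Lemma 1.** *(i) Every solution of (6) satisfies, with constants depending only on $a$,*

$$
|\mathbb Ee^{it\Sigma}|\le e^{-c\kappa t}\quad(t\ge a),\qquad |\mathbb EK(\zeta+\Sigma+i\epsilon)|\le C(1+\kappa)\quad(\epsilon>0).
$$

*(ii) If $(\kappa_n,\zeta_n)\to(\kappa,\zeta)$ with $\kappa>0$, any corresponding solutions are tight, and their limit points solve (6).*

*(iii) A solution with $\mathbb P(Y>0)>0$ is extended, and $\Sigma$ and $1/Y$ then have finite moments of all orders.*

*Proof.* Write $u=\zeta+\Sigma$.

(i) For $w\in\overline{\mathbb H}$, the quantity $\operatorname{Re}(1-e^{iw})$ is non-negative, and it is at least $c(\operatorname{Im}w+|w|^2)$ when $|w|\le1$. Hence, for $t\ge a$,

$$
-\log|\mathbb Ee^{it\Sigma}|\ge c\,\mathbb E\int_{|v-\operatorname{Re}u|\ge t}\frac{t\operatorname{Im}u+t^2}{|v-u|^2}\,\Lambda(dv)\ge c'\kappa t.
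$$

Inserting this into (5) gives the second bound.

(ii) We have $\int\operatorname{Im}h_\epsilon\,d\Pi=\mathbb E\operatorname{Im}K(u+i\epsilon)$ and

$$
\operatorname{Im}h_\epsilon(g)\ge\epsilon|h_\epsilon(g)|^2\ge\tfrac\epsilon4\min(|g|,1/\epsilon)^2. \tag{11}
$$

By (i), therefore, $\int\min(1,|g|^2)\,d\Pi$ and the drift in (7) are bounded, and $\Pi(|g|>T)\le C/T$. This gives tightness.

The second bound in (i) passes to a limit point, so the limiting $u$ almost surely avoids the atoms of $\Lambda$. The function $u\mapsto\int\psi_1(1/(v-u))\Lambda(dv)$ is bounded, and continuous away from these atoms. Thus (7) passes to the limit.

(iii) Choose $c>0$ with $\mathbb P(c\le\operatorname{Im}u\le1/c)>0$. For $r\ge a$, except with probability $e^{-c'r}$, some $j$ has $c\le\operatorname{Im}u_j\le1/c$ and $|v_j-\operatorname{Re}u_j|\le r$. In that event $Y\ge c/(r^2+c^{-2})$. So $1/Y$ has all moments. It follows that $\int|g|^m\,d\Pi<\infty$ for every $m\ge2$, and hence $\Sigma$ has all moments. ∎

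The next lemma shows that a real solution cannot carry an infinitesimal imaginary part, however small $\kappa$ is. Its mechanism is the logarithmic divergence found in [10].

**Lemma 2.** *Let $\zeta$ be real, and let $X$ be a real solution of (6). There is no joint law of $X$ and a variable $Z\in[0,\infty]$ with the following three properties.*

*(A) $\mathbb P(Z\ge1)\ge\frac12$ and $\mathbb P(Z\le1)\ge\frac12$.*

*(B) $(X,Z)$ is the sum of two independent, identically distributed pairs in $\mathbb R\times[0,\infty]$.*

*(C) $Z$ stochastically dominates $\sum_jZ_j/(v_j-\zeta-X_j)^2$, where the $(X_j,Z_j)$ are independent copies of $(X,Z)$.*

*Proof.* We first show that, for some $c>0$ and all small $\epsilon$,

$$
\int\Lambda(dv)\,\mathbb P(|v-\zeta-X|<\epsilon,\ Z>c)\ge c\epsilon. \tag{12}
$$

In the continuous case this is immediate.

In the lattice case, $X$ is infinitely divisible, and $\int_{|g|\le1}|g|\,d\Pi=\infty$ because the harmonic series diverges. An infinitely divisible law on $\mathbb R$ with this property has support $\mathbb R$ [18, Theorem 24.10]. The fourth convolution root of the law of $X$ thus has full support, and by Lemma 1(i) it has a bounded continuous density. This density is positive on a dense open set, so its convolution square is continuous and everywhere positive. That square is the density of the first coordinate of each pair in (B). With positive probability the other pair has a bounded first coordinate and a second coordinate above $c$. Conditioning on it gives (12).

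By (C) and (12), a single term of the sum gives $\mathbb P(Z>r^2)\ge c'/r$ for large $r$. Hence $\mathbb E\sqrt Z=\infty$. The number of $j$ with $|v_j-\zeta-X_j|\le\sqrt{Z_j}$ is then Poisson with mean at least $(\kappa/a)\mathbb E(2\sqrt Z-a)=\infty$. Each such $j$ contributes at least one to the sum. So $Z=\infty$ almost surely, contradicting (A). ∎

For uniqueness we use the hyperbolic distance, as in [19], and a coupled equation, as in [20]. No uniform contraction is available here. Its place is taken by a symmetry that expresses conservation of current.

**Lemma 3.** *For real $\zeta$, equation (6) has at most one extended solution.*

*Proof.* Take two extended solutions. Applying (6) to both, with the same points $v_j$, maps the compact convex set of their couplings into itself. This map is continuous, because the joint characteristic exponent is the expectation of a continuous function bounded by $C(1+Y^{-2}+Y'^{-2})$ and the marginals are fixed. The Schauder–Tychonoff theorem gives a fixed point $(\Sigma,\Sigma')$. Let $\Pi_2$ be the intensity of the pairs $(g_j,g_j')$, and let $\Pi$ be its first marginal.

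Put $D(w,w')=|w-w'|^2/(\operatorname{Im}w\operatorname{Im}w')$, so that $D(g_j,g_j')=D(\Sigma_j,\Sigma_j')$. Realize $\Sigma$ and $\Sigma'$ as the sums in (6). By the Cauchy–Schwarz inequality,

$$
Y\,D(\Sigma,\Sigma')\le\sum_j\operatorname{Im}g_j\;D(g_j,g_j'), \tag{13}
$$

with equality only if $(g_j-g_j')/\operatorname{Im}g_j'$ does not depend on $j$. Define

$$
\mathcal J=\iint\frac{\operatorname{Im}g\,\operatorname{Im}\tilde g}{|1-g\tilde g|^2}\,D(g,g')\,\Pi_2(dg,dg')\,\Pi(d\tilde g),\qquad
\omega(w)=\int\frac{\Lambda(dv)}{|v-\zeta-w|^2}.
$$

Substituting $1/(v-\zeta-\Sigma)$ for $\tilde g$ gives

$$
\mathcal J=\int\operatorname{Im}g\;D(g,g')\;\mathbb E\big[Y\omega(\Sigma+g)\big]\,\Pi_2(dg,dg'). \tag{14}
$$

This is finite by Lemma 1(iii), since $Y\omega(\Sigma+g)\le C(1+1/Y)$ and

$$
\int\operatorname{Im}g\;D(g,g')\,d\Pi_2=\mathbb E\big[D(\Sigma,\Sigma')\operatorname{Im}K(\zeta+\Sigma)\big].
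$$

Making the substitution for $(g,g')$ instead gives

$$
\mathcal J=\int\operatorname{Im}\tilde g\;\mathbb E\big[Y\,D(\Sigma,\Sigma')\,\omega(\Sigma+\tilde g)\big]\,\Pi(d\tilde g). \tag{15}
$$

Insert $Y=\sum_j\operatorname{Im}g_j$ into (14), and insert the right side of (13) into (15). By the Mecke formula for Poisson processes, both expressions become

$$
\iint\operatorname{Im}g\,\operatorname{Im}\tilde g\;D(g,g')\;\mathbb E\,\omega(\Sigma+g+\tilde g)\,\Pi_2(dg,dg')\,\Pi(d\tilde g).
$$

So (13) is almost surely an equality. Since the points form a Poisson process, $(g-g')/\operatorname{Im}g'$ must be constant $\Pi_2$-almost everywhere. With $u=\zeta+\Sigma$ and $u'=\zeta+\Sigma'$, this quantity equals

$$
\frac{u-u'}{\operatorname{Im}u'}\cdot\frac{v-\overline{u'}}{v-u},
$$

which is injective in $v$ unless $u=u'$. Hence $\Sigma=\Sigma'$ almost surely. ∎

*Proof of Theorem 1.* First let $\eta=\operatorname{Im}\zeta>0$. Consider the tree in which the children of each node are labelled by an independent copy of $\{v_j\}$, and iterate (6) on it from $\Sigma^{(0)}=0$. The iterates are analytic $L^1$-valued functions of $\zeta$. With $K_\eta=\sup_{\operatorname{Im}u\ge\eta}|K(u)|$, their means are bounded by $K_\eta$ and their variances by $K_\eta/\eta$. The Cauchy–Schwarz inequality in $v$ gives

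$$
\mathbb E|\Sigma^{(n+1)}-\Sigma^{(n)}|\le(K_\eta/\eta)\,\mathbb E|\Sigma^{(n)}-\Sigma^{(n-1)}|.
$$

The iterates therefore converge for large $\eta$, and by Vitali's theorem for all $\eta>0$. The limit is an extended solution, analytic in $\zeta$ and periodic in law.

Now let $\Sigma_n$ be extended solutions at $(\kappa_n,\zeta_n)\to(\kappa,\zeta)$, with $\kappa>0$ and $\zeta$ real. By Lemma 1, limit points exist, and each is a real or an extended solution. Suppose one is real, and call it $X$. Normalizing by a quantile as in [12], divide $\operatorname{Im}\Sigma_n$ by one of its medians and pass to a joint limit $(X,Z)$. Property (A) is automatic. Property (B) follows by splitting the Poisson process with fair coins. Property (C) follows from

$$
\operatorname{Im}\Sigma_n\ge\sum_{|v_j|\le M}\frac{\operatorname{Im}\Sigma_{n,j}}{|v_j-\zeta_n-\Sigma_{n,j}|^2}
$$

on letting $n\to\infty$ and then $M\to\infty$. This contradicts Lemma 2. Together with Lemma 3, we obtain existence, uniqueness, and continuity up to and along the real axis.

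Finally, $\mathbb EY=\mathbb E\operatorname{Im}K(\zeta+\Sigma)$. In the continuous case this gives $F_\kappa=1$. In the lattice case it gives

$$
F_\kappa=1+2\operatorname{Re}\sum_{m\ge1}\alpha_m,\qquad\alpha_m(\zeta)=\mathbb Ee^{it_m(\zeta+\Sigma)}. \tag{16}
$$

Lemma 1(i) yields the continuity of $F$ and its upper bound. Each $\alpha_m$ is analytic in $\mathbb H$, continuous up to the axis, periodic, and at most $e^{-t_m\operatorname{Im}\zeta}$ in modulus. Its mean over a period is therefore zero. ∎

## IV. Dense graph limit

We use the notation (8), with $\kappa=\kappa(x)$, and put $V=d-\mu q$. The first step identifies $\Lambda$ as the local distribution of $V$.

**Lemma 4.** *For each $u\in\mathbb H$, uniformly for $x$ in compact subsets of $U$,*

$$
k\,\mathbb E\frac1{V-u}=s(x)+K(\theta+u)+o(1).
$$

*Proof.* It suffices to argue along a sequence on which $x$ converges in $U$. The function $b(y)=y-x^{1-\beta}y^\beta$ has its only positive zero at $y=x$, with slope $1-\beta$. Away from this zero, $|b(y)|\ge cy$.

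The event $\mathcal E=\{|d-py|\le(py)^{2/3}\}$ fails with probability $O(e^{-cp^{1/3}})$, uniformly in $y\ge x_0$. In the lattice case put $\hat y=d/p$, so that $V=pb(\hat y)$. In the continuous case put $\hat y=y$, so that $V=pb(\hat y)+O((py)^{2/3})$ on $\mathcal E$.

Let $\chi$ be a smooth cutoff, even about $x$, equal to one within distance $\delta$ of $x$ and to zero beyond $2\delta$. By bounded convergence,

$$
k\,\mathbb E\frac{1-\chi(\hat y)}{V-u}=x\int\frac{(1-\chi)f^*}{b}\,dy+o(1)=s(x)+O(\delta)+o(1).
$$

It remains to show that the part containing $\chi$ is $K(\theta+u)+O(\delta)+o(1)$.

In the lattice case, $p\,\mathbb P(d=n)$ is the average of $f^*$ over a gamma distribution of mean $n/p$ and variance $n/p^2$. It thus equals $f^*(n/p)+O(p^{-1/2})$ for $|n/p-x|\le2\delta$. For these $n$,

$$
\frac{k\,\mathbb P(d=n)}{pb(n/p)-u}=\frac{\kappa}{(1-\beta)n-\theta-u}+O\Big(\frac1p+\frac{p^{-1/2}}{1+|n-px|}\Big).
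$$

Summing against $\chi(n/p)$ gives the claim.

In the continuous case, the part containing $\chi$ equals

$$
ik\int_0^\infty e^{it(u-1)}\int\chi f^*e^{\Phi}\,dy\,dt,\qquad\Phi=py(e^{-it}-1)+it\mu y^\beta.
$$

The derivative of the phase is

$$
\partial_y\Phi=ipt\Big[\beta(y/x)^{\beta-1}-\frac{1-e^{-it}}{it}\Big].
$$

The closure of the curve $t\mapsto(1-e^{-it})/(it)$ meets the real axis only at $0$ and $1$. Since $\beta\ne0,1$, we get $|\partial_y\Phi|\ge cpt$ for small $\delta$. The higher $y$-derivatives are $O(pt)$, and $\operatorname{Re}\Phi\le0$. Two integrations by parts bound the inner integral by $C(1+pt)^{-2}$. After the substitution $t=\tau/p$, dominated convergence gives the limit

$$
x\int\frac{\chi f^*}{b-i0}\,dy=i\gamma+O(\delta).\qquad∎
$$

We record three consequences, for $x$ in a compact subset of $U$.

* Taking $u=iM$ gives $\limsup_p\sup_x k\,\mathbb P(|V|\le M)\le CM$ for $M\ge1$.
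* If $x$ converges and $\theta\to\bar\theta$ modulo $a$, then $k\,\mathbb P(V+\bar\theta\in\cdot)\to\Lambda$ vaguely.
* On $\mathcal E\cap\{|V|\le M\}$, we have $d=k+o(p)$ and $q=x^\beta+o(1)$.

We must next control the neighbors that are far from resonance. Averaging over an integer potential does not bound their resolvents, so we average over the eigenvalue. We use two known inequalities.

First [21], for a finite signed measure $\nu$ and $\eta\ge0$, with boundary values understood at $\eta=0$,

$$
\Big|\Big\{\mu:\Big|\int\frac{\nu(dt)}{t-\mu-i\eta}\Big|>T\Big\}\Big|\le\frac{C\|\nu\|}{T}. \tag{17}
$$

Second [22], partial sums of independent, identically distributed vectors satisfy $\mathbb P(|S_n|>T)\le3\,\mathbb P(|S_m|>T/10)$ for $n\le m$.

**Lemma 5.** *Let $z=\mu+i\eta$ with $\eta=\eta_p\in(0,1]$. Put $H_R(z)=h_R(\Gamma(z))$ and*

$$
e_1=\mathbb P(|S_k(z)|>R),\quad e_2=k\,\mathbb E\big[\operatorname{Im}H_1(z);|V|>R\big],\quad e_3=k\Big|\mathbb EH_R(z)-\mathbb E\frac1{V-iR}\Big|.
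$$

*For compact $I\subset U$, $\epsilon>0$ and $j=1,2,3$,*

$$
\lim_{R\to\infty}\limsup_{p\to\infty}|\{x\in I:e_j>\epsilon\}|=0.
$$

*Proof.* By (3) and Poisson tail bounds, $1/q$ is uniformly integrable as $p\to\infty$, and $q$ is tight. The sum $S_n$ is the Stieltjes transform of a measure of expected mass $n\mathbb Eq^{-1}\le Cn$. Since $|d\mu/dx|\asymp p$ on $I$, the two inequalities give, for each fixed $B$,

$$
\int_I\max_{n\le Bp}\mathbb P(|S_n(\mu+ih)|>T)\,dx\le\frac{C_{I,B}}T\qquad(h>0). \tag{18}
$$

This settles $e_1$.

We also need tightness of $S_{d-1}$ near the node's own level $d/q$. Let $w$ be independent and uniform on $[-M,M]$, and put $\mu_w=(d-w)/q$. We claim that

$$
\lim_{T\to\infty}\ \sup_{M\ge1}\ \limsup_{p\to\infty}\ \sup_{h>0}\ \mathbb P\big(|S_{d-1}(\mu_w+ih)|>T\big)=0. \tag{19}
$$

At an arbitrarily small cost in probability, restrict to $\mathcal E$ and to $y$ in a compact subset of $U$. For large $p$, we then have $d\le Bp$, and $\mu_w$ corresponds to a point $x$ in a slightly larger compact set $I'\subset U$. Changing variables from $w$ to $x$ bounds the remaining probability by

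$$
\frac CM\int_{I'}p\,\mathbb P(|V|\le M)\max_{n\le Bp}\mathbb P(|S_n(\mu+ih)|>T)\,dx.
$$

By Lemma 4 and (18), this is at most $C'/T$ for large $p$. This proves (19). In the rest of the proof, $p\to\infty$ is always the first limit.

For a fixed tree, $H_R(z)=1/(d-zq-S_{d-1}(z)-iR)$ maps $\mathbb H$ into itself and behaves as $-1/(qz)$ at $i\infty$. It is therefore the Stieltjes transform of a measure of mass $1/q$, and

$$
\int\operatorname{Im}H_R(\mu+i\eta)\,d\mu=\frac\pi q. \tag{20}
$$

For $e_2$, let $\tau$ be the probability measure with density $(q/\pi)\operatorname{Im}H_1(\mu+i\eta)$. With $M=1$,

$$
\int\frac{h^2\,\tau(dt)}{(t-\mu_w)^2+h^2}=\operatorname{Im}\frac{hq}{w-i(h+\eta)q-i-S_{d-1}(\mu_w+ih+i\eta)}.
$$

By (19), the right side tends to one in probability as $h\to\infty$. So $\tau\{t:|d-tq|>R\}\to0$ in probability as $R\to\infty$. Uniform integrability now gives

$$
\int_Ie_2\,dx\le C\,\mathbb E\big[q^{-1}\tau\{t:|d-tq|>R\}\big]\to0.
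$$

For $e_3$, use the variable $t=V/R$. The measures $q\operatorname{Im}H_R\,d\mu$ and $q\operatorname{Im}(V-iR)^{-1}d\mu$ become

$$
\operatorname{Im}\frac{dt}{t-i-(S_{d-1}+i\eta q)/R}\qquad\text{and}\qquad\operatorname{Im}\frac{dt}{t-i}.
$$

Both have mass $\pi$, by (20). By (19), the difference of their densities tends to zero in probability and in measure on bounded sets of $t$, as $R\to\infty$. Put $\Delta(\mu)=\mathbb EH_R(\mu+i\eta)-\mathbb E(V-iR)^{-1}$. Scheffé's argument and uniform integrability give $\|\operatorname{Im}\Delta\|_{L^1(d\mu)}\to0$. Since $\Delta$ is the boundary value of the Stieltjes transform of $\pi^{-1}\operatorname{Im}\Delta\,d\mu$, inequality (17) gives

$$
|\{x\in I:e_3>\epsilon\}|\le C\epsilon^{-1}\|\operatorname{Im}\Delta\|_{L^1}\to0.\qquad∎
$$

*Proof of Theorem 2(a).* For fixed $p$ and almost every $\mu$, the boundary values exist and are finite almost surely. It therefore suffices to prove the claim at $z=\mu+i\eta_p$, for an arbitrary positive sequence $\eta_p\to0$.

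Suppose that, along a sequence of $p$, the distance exceeds $\epsilon$ on subsets of $I$ of measure at least $\epsilon$. By Lemma 5, choose $R_l\uparrow\infty$ so that, for large $p$, the set where $\max_je_j(R_l)>1/l$ has measure below $\epsilon2^{-l-1}$. We can then choose points $x=x_p$ at which the distance exceeds $\epsilon$ and

$$
\limsup_p\max_je_j(R_l)\le1/l\qquad\text{for every }l. \tag{21}
$$

In particular, $S_k$ is tight. Pass to a subsequence along which $x\to\bar x$, $\theta\to\bar\theta$ modulo $a$, and $S_k$ converges in law. Write its limit as $s+\Sigma$ with $s=s(\bar x)$, and put $\zeta=\bar\theta+s$. By Theorem 1, we reach a contradiction once we show that $\Sigma$ is an extended solution of (6).

Convergence of sums of $k\to\infty$ independent, identically distributed terms has three standard consequences [23]:

* $k\,\mathbb E(e^{i\xi\cdot\Gamma}-1)$ tends to the characteristic exponent of the limit;
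* $S_n\to0$ in probability for $n=o(k)$;
* $\lim_{T\to\infty}\limsup_pk\,\mathbb P(|\Gamma|>T)=0$.

By the second of these and Lemma 4, on bounded ranges of $V$,

$$
k\cdot{\rm Law}\big(V+\bar\theta,\ S_{d-1}+i\eta q-s\big)\to\Lambda\otimes{\rm Law}(\Sigma). \tag{22}
$$

By the third, the limit gives no mass to $\{v=\zeta+\Sigma\}$. Inequality (11) gives $|\psi_R|\le C_{R,\xi}\operatorname{Im}h_1$. The bound on $e_2$ in (21) therefore lets us remove the restriction on $V$, and $k\,\mathbb E\psi_R(\Gamma)\to\int\psi_R\,d\Pi$. The bound on $e_3$ and Lemma 4 then show that the characteristic exponent of $\Sigma$ is

$$
\int\psi_{R_l}\,d\Pi+i\xi\cdot K(\bar\theta+iR_l)+O(|\xi|/l).
$$

Its difference from (7) tends to zero as $l\to\infty$. So $\Sigma$ solves (6).

Suppose that $\Sigma=X$ is real. Let $m_p>0$ be a median of $\operatorname{Im}S_k$, and pass to a limit $(X,Z)$ of $(S_k-s,\operatorname{Im}S_k/m_p)$. Then (A) of Lemma 2 holds. For $n=o(k)$, we have $\operatorname{Im}S_n/m_p\to0$ in probability. Otherwise, splitting $S_k$ into $\lfloor k/n\rfloor$ blocks would give $\mathbb P(\operatorname{Im}S_k>m_p)\to1$ along a subsequence.

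Splitting $S_k$ into two halves now gives (B). It also follows that (22) holds jointly with the coordinate $\operatorname{Im}S_{d-1}/m_p$. The terms of $S_k$ with $|V_j|\le M$ thus converge to a Poisson process marked by copies of $(X,Z)$. Taking imaginary parts and letting $M\to\infty$ gives (C). This contradicts Lemma 2, so $\Sigma$ is extended by Lemma 1(iii). ∎

*Proof of Theorem 2(b)–(d).* Let $\phi(x,V)\ge0$ be continuous, and either compactly supported or identically one. With $V_o=d_o-\mu q_o$, put

$$
\begin{aligned}
r^\phi(x)&=\frac1\pi\Big|\frac{d\mu}{dx}\Big|\;\mathbb E\Big[\phi(x,V_o)\operatorname{Im}\frac{q_o}{V_o-S_{d_o}(\mu+i0)}\Big],\\
F^\phi(x,\theta)&=\frac1\gamma\int\Lambda(dv)\,\phi(x,v-\theta)\;\mathbb E\operatorname{Im}\frac1{v-\theta-s-\Sigma_\kappa(\theta+s)}.
\end{aligned}
$$

Thus $r^1$ is the density of $\mathbb E\sigma_o^{\rm ac}$ in the variable $x$, and $F^1=F_\kappa(\theta+s)$. The function $F^\phi$ is periodic in $\theta$. It is continuous by Theorem 1, Lemma 1(i) and the identity

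$$
\mathbb E\frac1{w-\Sigma}=i\int_0^\infty e^{-itw}\,\mathbb Ee^{it\Sigma}\,dt\qquad(w\in\mathbb R). \tag{23}
$$

For $n\ge1$, we have $\mathbb P(d_o=n,\,y_o\in dy)=(p/n)\,\mathbb P(d=n,\,y\in dy)$. Consider a sequence of points along which the distance in (a) tends to zero, $x\to\bar x$, and $\theta\to\bar\theta$ modulo $a$. As in (22),

$$
p\cdot{\rm Law}(V_o+\bar\theta,\ S_{d_o}-s)\to\bar x^{-2}\,\Lambda\otimes{\rm Law}(\Sigma).
$$

Since $|d\mu/dx|=apx^{-\beta}$ and $a/(\pi x^2)=f/\gamma$, Fatou's lemma gives $\liminf r^\phi\ge f(\bar x)F^\phi(\bar x,\bar\theta)$.

By (a), it follows that $(fF^\phi-r^\phi)_+\to0$ locally in measure on $U$. Theorem 1 bounds this function by $C(f+x^{-2})$, so it tends to zero in $L^1(U)$. Averaging over the fast phase $\theta=(1-\beta)px$ gives

$$
\int_UfF^\phi\,dx\to\int_Uf(x)\,\frac1a\int_0^aF^\phi(x,\theta)\,d\theta\,dx=\iint\phi\,f\,\ell_x\,dV\,dx.
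$$

For $\phi=1$ the limit is one. But $\int r^1\le1-\varepsilon_p$. Hence $\varepsilon_p\to0$ and $\int|r^1-fF^1|\to0$, and the rest of the probability measure $\rho$ has vanishing mass. This proves (b) and (c).

As $N\to\infty$, the triple $(d_i,q_i,\mu)$ in (d) converges in law to $(d_o,q_o,\mu)$, with $\mu$ drawn from $\sigma_o$. For this limit, $\mathbb E\phi(x,V)\ge\int r^\phi$. So every vague limit as $p\to\infty$ dominates the probability measure $f\ell_x\,dx\,dV$, and must equal it.

Finally, $\mathbb P(|\mathbf u(i)|^2\ge\delta)$ is at most the expected total mass of those atoms of $\sigma_i$ that have size at least $\delta$. This mass is a bounded upper semicontinuous function of $\sigma_i$. The upper limit as $N\to\infty$ is thus at most $\varepsilon_p$. ∎

## V. Weighted Laplacian

For the static model, the scaled eigenvalue of [1] is $E=(x/x_0)^{1-\beta}$. In this variable, $f(x)\,|dx|$ is the replica density

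$$
\rho_W(E)=\frac{\lambda-1}{|1-\beta|}\,E^{-(\lambda-\beta)/(1-\beta)}, \tag{24}
$$

supported on $E>1$ for $\beta<1$ and on $0<E<1$ for $\beta>1$. The parameter of (6) becomes

$$
\gamma=\pi\,\frac{\lambda-2}{|1-\beta|}\,E^{-(\lambda-2)/(1-\beta)}. \tag{25}
$$

To evaluate Theorem 2, take $\operatorname{Im}\zeta>0$ and expand $e^{itg}-1$ in powers of $g$. Since $\int(v-u)^{-r}\Lambda(dv)=K^{(r-1)}(u)/(r-1)!$, we get

$$
\log\mathbb Ee^{it\Sigma}=\sum_{r\ge1}\frac{(it)^r}{r!\,(r-1)!}\,\mathbb EK^{(r-1)}(\zeta+\Sigma),\qquad t\ge0. \tag{26}
$$

**(i) Expected-degree weights, $\beta\ne0$:**

Here $F_\kappa=1$, so (24) is the limit of the spectral density in total variation. Equation (26) reduces to $\mathbb Ee^{it\Sigma}=e^{-\gamma t}$, which extends to real $\zeta$ by continuity. By (23), the eigenvector profile is Lorentzian:

$$
\ell_x(V)=\frac1\pi\,\frac{\gamma}{(V-s(x))^2+\gamma^2}. \tag{27}
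$$

**(ii) Actual-degree weights and the ordinary Laplacian:**

Inserting (5) into (26) and summing over $r$ produces the Bessel function $J_1$, as in the replica equations of [1,24]. At $t=t_m$ the equations close on the numbers $\alpha_m$ of (16):

$$
\alpha_m=w^m\exp\Big[-2\gamma\sum_{l\ge1}\sqrt{\frac ml}\,J_1\Big(\frac{4\pi\sqrt{ml}}a\Big)\alpha_l\Big],\qquad w=e^{2\pi i(\zeta+i\gamma)/a}. \tag{28}
$$

Each $\alpha_m$ is analytic in $w$ and of order $w^m$, so (28) determines all Taylor coefficients recursively. Write $\sum_m\alpha_m=\sum_mc_mw^m$. The $c_m$ are real polynomials in $\gamma$ with constant term one, beginning with

$$
c_1=1,\qquad c_2=1-2\gamma J_1(4\pi/a).
$$

Since $\sum_m\alpha_m$ is continuous up to the real axis, $F_\kappa$ has the Fourier series

$$
F_\kappa(\zeta)\sim1+2\sum_{m\ge1}c_m\,e^{-2\pi^2\kappa m/a^2}\cos\frac{2\pi m\zeta}a. \tag{29}
$$

For $\beta=0$ this gives (1). Formula (24) remains the weak limit of the spectral density. It is not a limit in total variation, because the norm of the difference tends to

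$$
\int_Uf(x)\,\frac1a\int_0^a|F_{\kappa(x)}(\zeta)-1|\,d\zeta\,dx\ \ge\ \int_Uf(x)\,e^{-2\pi^2\kappa(x)/a^2}dx>0.
$$

As $\kappa\to0$, which corresponds to the hubs, every Fourier coefficient of $F_\kappa$ tends to one. Thus $F_\kappa$ tends weakly to a periodic comb of delta peaks.

**(iii) The tail, for expected-degree weights:**

The width $\gamma=\mathbb EY$ in (27) is an average. For the hubs, the typical width is far smaller.

**Theorem 3.** *In the continuous case, the extended solution of (6) satisfies $\gamma\log Y\to-\pi^2/4$ in probability as $\gamma\to0$.*

*Proof.* Put $\epsilon=\gamma/\pi$, $m=\mathbb E\sqrt Y\le\sqrt\gamma$ and $t=(\epsilon m)^2$. By translation invariance of $\Lambda$, $Y$ is the sum of Poisson points $y_j=Y_j/(v_j^2+Y_j^2)$. The expected number of points above $r$ is

$$
n(r)=2\sqrt{t/r}\;\Psi(r),\qquad\Psi(r)=m^{-1}\mathbb E\sqrt{Y(1-rY)_+}.
$$

The function $\Psi$ is non-increasing, with values in $[0,1]$. For $0<\delta<1$,

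$$
n(r)-\frac{2t}r\le\mathbb P(Y>r)\le n((1-\delta)r)+\frac{16t}{\delta r}. \tag{30}
$$

The lower bound follows from $\mathbb P(Y>r)\ge1-e^{-n(r)}$. For the upper bound, if $Y>r$ and no point exceeds $(1-\delta)r$, then $\sum_{j\ne l}y_jy_l\ge\delta r^2$. Restricted to points below $r$, this double sum has mean at most $(\int_0^rn)^2\le16tr$. In particular, (30) gives $\mathbb P(Y>r)\le C\sqrt{t/r}$.

Let

$$
Q(r)=\frac{\mathbb E\sqrt{\min(Y,r)}}m=\frac1{2m}\int_0^r\mathbb P(Y>u)\,\frac{du}{\sqrt u}.
$$

Then $Q(t)\le\epsilon$ and $Q(\infty)=1$. Integrating (30) with $\delta=\sqrt\epsilon$ gives, uniformly for $t\le r\le\infty$,

$$
Q(r)=\epsilon\int_t^r\Psi(u)\,\frac{du}u+O(\sqrt\epsilon).
$$

We also have

$$
|\Psi(r)-Q(1/r)|\le\frac{\mathbb E\min(1,rY)}{m\sqrt r}\le C\epsilon,\qquad
\epsilon\int_{1/t}^\infty\Psi(u)\,\frac{du}u\le2\epsilon^2,
$$

where the last bound uses $\Psi(u)\le1/(m\sqrt u)$.

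Put $L=\epsilon\log(1/t)$ and $G(\tau)=\Psi(e^{\tau/\epsilon})$. The preceding estimates become

$$
G(\tau)=\int_{-L}^{-\tau}G+o(1)\quad(|\tau|\le L),\qquad\int_{-L}^LG=1+o(1), \tag{31}
$$

with uniform errors. Since $G\le1$, we have $\liminf L\ge\frac12$.

Monotonicity gives $G(\tau)\le2/(\tau+L)$. If $L\to\infty$, then (31) at $\tau=4-L$ gives $\int_{-L}^{L-4}G\le\frac12+o(1)$, while $\int_{L-4}^LG\to0$. This contradicts (31), so $L$ is bounded.

By Helly's theorem, any sequence has a subsequence along which $L\to L_0$ and $G\to G_0$, where (31) holds exactly. Then $G_0'(\tau)=-G_0(-\tau)$, so $G_0$ is a positive multiple of $\cos\tau-\sin\tau$. It is non-negative on $(-L_0,L_0)$ and vanishes at $L_0$. Hence $L_0=\pi/4$.

Finally, $\log(Y/t)$ is tight. The upper tail was bounded above, and $\mathbb P(Y\le\delta t)\le\exp(-2G(-L)/\sqrt\delta)$ with $G(-L)\to1$. Therefore $\epsilon\log Y\to-\pi/4$ in probability. ∎

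## VI. Summary and Discussion

We have determined the dense graph limit of the weighted Laplacian on the real axis, after the thermodynamic limit and under (3). The sum over neighbors in (4) does not become deterministic. Its limit is the Poisson sum (6), whose unique extended solution fixes the spectral density and the eigenvector profile. The delta peaks and any singular continuous spectrum together carry a vanishing fraction of the states.

Two conclusions of [1] are refined. First, replacing $d_i^\beta$ by $\langle d_i\rangle^\beta$ leaves the weak limit unchanged, but for $\beta\neq0$ it erases a modulation of order one. Second, the smooth density (24) depends on the exponents only through $(\lambda-\beta)/(1-\beta)$, whereas the line width (25) depends on a second combination, $(\lambda-2)/(1-\beta)$.

The line width is smaller than the width of the spectrum by a factor of order $p$. It is therefore invisible if $p\to\infty$ is taken at fixed resolution in $E$, as in [5]. By Theorem 3, the typical width for the hubs is smaller still, of size $\exp[-(\pi^2/4+o(1))/\gamma]$ in the continuous case.

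Our results give no rate in $p$ and allow an exceptional set of eigenvalues of small relative measure. They do not assert purely absolutely continuous spectrum on an interval at finite $p$. The point $\beta=1$, and sequences in which $p$ grows with $N$ at a prescribed rate, are not covered. At finite $p$ the divergence used in Lemma 2 is cut off, which suggests a mobility edge where $\gamma\log p$ is of order one. We have not proved this.
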